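\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}

\def \bE {\mathbb{E}_{\pi}}
\def \bR {\mathbb{R}}
\def \conv {\operatorname{conv}}
\def \GoalVio {\textbf{GoalVio}}
\def \Reward {\textbf{Reward}}

\begin{document}
\title{A Short Analysis of Online Nonconvex Decision Making with Approximate Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Online Nonconvex Decision Making}
\institute{}
\maketitle

\begin{abstract}
We consider online decision making in which nonconvex local decisions must meet a convex constraint on average, and local problems are solved only up to errors $(\delta_+,\delta_\times)$. Chen, G\"unl\"uk, Lodi and Wang proved that, when $\delta_\times$ stays below the feasibility slack $\underline d$, dual mirror descent has $O(\sqrt T)$ constraint violation and, under random permutation, regret $\delta_+T+O(\delta_\times T+\sqrt T)$. We give a shorter and more elementary proof for the same algorithm under the same assumptions. The reward bound follows from one drift inequality, one scalar induction, and the expansion of a square. No duality theorem or concentration inequality is used. The proof also gives the sharper reward bound $(1-\delta_\times/\underline d)z_R-\delta_+T-O(\sqrt T)$, where $z_R$ is the convexified offline optimum. The factor $1-\delta_\times/\underline d$ cannot be improved.
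\end{abstract}

\section{Introduction}\label{sec:intro}

A platform that assigns jobs or displays products has to answer each request as it arrives. Each answer may require solving a hard combinatorial problem, and the answers taken together must respect budgets or fairness targets. A common method is to attach prices to these targets, solve each priced problem approximately, and adjust the prices after every request.

Chen, G\"unl\"uk, Lodi and Wang \cite{CGLW} analyze this method in the following model. At each step $t=1,\dots,T$, a compact and possibly nonconvex set $\Omega_t$ is revealed, and a point $(r_t,x_t,y_t)\in\Omega_t$ is chosen irrevocably. Its components are a reward $r_t\in\bR$, auxiliary variables $x_t$, and an impact $y_t\in\bR^m$. The average impact should lie in a closed convex goal set $\Psi$. With hindsight, one would solve
\begin{equation}\label{offline}
z^*=\max\Big\{\sum_{t=1}^T r_t:\ (r_t,x_t,y_t)\in\Omega_t\text{ for all }t,\ \sum_{t=1}^T y_t\in T\Psi\Big\}.
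\end{equation}

The main theorem of \cite{CGLW}, their Theorem 2, bounds the expected reward when the sets arrive in random order. Our purpose is to prove it more simply. We also prove the accompanying bound on constraint violation, so that both guarantees are covered. No result of \cite{CGLW} is used in the proofs.

\section{Problem Setting and Related Work}\label{sec:prob}

\subsection{Performance Metrics}

Fix any norm $\|\cdot\|$ on $\bR^m$, with closed unit ball $B$ and dual norm $\|\cdot\|_*$. A run of an online algorithm is judged by
\[
\Reward:=\sum_{t=1}^T r_t
\qquad\text{and}\qquad
\GoalVio:=\inf_{z\in T\Psi}\Big\|\sum_{t=1}^T y_t-z\Big\|.
\]

\subsection{Problem Setting}

The four assumptions below are those of \cite{CGLW}, and they are in force throughout.

\begin{assumption}[Goal set]\label{as:goal}
$\Psi=Q+C$ for a nonempty compact convex set $Q$ and a closed convex cone $C$.
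\end{assumption}
Prices will lie in the polar cone $C^\circ:=\{p:\langle p,c\rangle\le0\text{ for all }c\in C\}$.

\begin{assumption}[Regularity]\label{as:reg}
There are positive constants $d_y,d_r=O(1)$ and $\underline d=\Omega(1)$ such that, for every $t$:
\begin{enumerate}
\item $0\le r\le d_r$ and $\|y-v\|\le d_y$ for all $(r,x,y)\in\Omega_t$ and $v\in Q$;
\item some $(\tilde r,\tilde x,\tilde y)\in\conv(\Omega_t)$, called a \emph{Slater point}, has $\tilde y+\underline dB\subseteq\Psi$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Approximate oracle]\label{as:oracle}
There are $\delta_+,\delta_\times\ge0$ such that, given $p_t\in C^\circ$, the oracle $O_t(p_t;\Omega_t)$ returns $(r_t,x_t,y_t)\in\Omega_t$ with
\begin{equation}\label{oracle}
r_t-\langle p_t,y_t\rangle\ \ge\ r-\langle p_t,y\rangle-\delta_+-\delta_\times\|p_t\|_*
\quad\text{for all }(r,x,y)\in\Omega_t.
\end{equation}
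\end{assumption}
By convexity, \eqref{oracle} and the bounds in Assumption \ref{as:reg} extend to $\conv(\Omega_t)$.

\begin{assumption}[Reference function]\label{as:ref}
The function $\Phi:\bR^m\to\bR$ is differentiable, and its Bregman divergence $D_\Phi(q,p):=\Phi(q)-\Phi(p)-\langle\nabla\Phi(p),q-p\rangle$ satisfies, for some $L=O(1)$ and all $p,q$,
\[
\tfrac12\|q-p\|_*^2\le D_\Phi(q,p)\le\tfrac L2\|q-p\|_*^2.
\]
\end{assumption}

\subsection{Related Work}

Price-based algorithms for random arrivals are well studied. Agrawal and Devanur \cite{AD} treat bounded convex goal sets with exact local optimization and prices confined to a bounded set. Li, Sun and Ye \cite{LSY} treat online linear programming, and Balseiro, Lu and Mirrokni \cite{BLM} develop dual mirror descent for packing constraints. Chiefari et al.\ \cite{CSCM} allow general constraints under i.i.d.\ or adversarial input. These results do not cover the present combination of inexact oracles, unbounded price domain, decreasing stepsizes and random order. General regret bounds do not suffice either, since mirror descent with decreasing stepsizes can have linear regret on an unbounded domain \cite{OP}.

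The only earlier proof of the reward guarantee that we know is the one in \cite{CGLW}. It starts from a strong duality lemma and four supporting inequalities, bounds the prices by induction, and then bounds the dual regret by summation by parts. The random order is handled by Hoeffding's inequality for sampling without replacement, a union bound over coordinates, and integration of a quantile function.

Our proof differs in three ways. First, a single drift inequality takes the place of the supporting inequalities, and the dual problem never appears. Second, a single invariant bounds the prices and the accumulated drift together. Third, the random order is handled by a second moment, which removes all tail estimates.

Several ingredients are borrowed. The one-step mirror descent estimate is standard \cite{BT}. Testing one drift inequality against both a strictly feasible policy and a near-optimal one is the drift-plus-penalty method. In particular, Neely \cite[Theorem 1]{Neely} allows errors proportional to the multipliers in an i.i.d.\ queueing model, and obtains a loss proportional to the ratio of error to slack. Mixing an optimum with a Slater point is also a familiar device; see, e.g., \cite{CSCM}. The fact that a Slater point pushes large prices down is used in \cite{Valls,LSY,CGLW}. Replacing the current arrival by the average of the remaining ones comes from \cite{AD}, and the variance of that average is classical; see \cite[Lemma 1]{MKR}. Our contribution is the invariant of Lemma \ref{lem:inv}, which we have not seen elsewhere, and the short argument built around it.

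\section{A Primal-Dual Framework}\label{sec:alg}

\subsection{Convexification}

Let $z_R$ be the value of \eqref{offline} when each $\Omega_t$ is replaced by $\conv(\Omega_t)$. The feasible region of this relaxation is compact and contains the sequence of Slater points, so $z_R$ is attained. It does not depend on the order of the sets, and $z^*\le z_R\le d_rT$.

\subsection{The Approximate Dual Mirror Descent Algorithm}

Algorithm \ref{alg} is the method of \cite{CGLW}. As there, the stepsizes are $\eta_t=\bar\eta/\sqrt t$ for a fixed $\bar\eta>0$. Because $p_t\in C^\circ$, the point $v_t$ maximizes $\langle p_t,\cdot\rangle$ over all of $\Psi$.

\begin{algorithm}[ht]
\caption{Approximate online dual mirror descent \cite{CGLW}}\label{alg}
\begin{algorithmic}
\State $p_1\gets0$
\For{$t=1,\dots,T$}
\State $(r_t,x_t,y_t)\gets O_t(p_t;\Omega_t)$
\State choose $v_t\in\arg\max_{v\in Q}\langle p_t,v\rangle$
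\State $p_{t+1}\gets\arg\min_{p\in C^\circ}\{\eta_t\langle p,v_t-y_t\rangle+D_\Phi(p,p_t)\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis follows two scalars, a potential and its decrease per unit stepsize:
\[
D_t:=D_\Phi(0,p_t),\qquad w_t:=\frac{D_t-D_{t+1}}{\eta_t}.
\]

\section{Primal Performance Analysis}\label{sec:perf}

For $\delta_\times<\underline d$, define
\[
b:=d_r+\delta_++\frac{\bar\eta d_y^2}{2},
\qquad
K:=\frac{Lb^2}{2(\underline d-\delta_\times)^2}+\bar\eta b.
\]
The hypotheses $\delta_+=O(1)$ and $\underline d-\delta_\times=\Omega(1)$ of \cite{CGLW} give $K=O(1)$. The results of this section are proved in Appendices \ref{app:drift} and \ref{app:proofs}.

\subsection{Guarantees on Long-Term Constraint Violation}

We begin with the invariant behind both guarantees. Write $[a]_+:=\max\{a,0\}$.

\begin{lemma}\label{lem:inv}
Let $\delta_\times<\underline d$. For every arrival order and $t=1,\dots,T$,
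\[
U_t:=D_{t+1}+\eta_t\,[w_1+\dots+w_t]_+\ \le\ K.
\]
In particular, $\|p_t\|_*\le\sqrt{2K}$ for all $t\le T+1$, and $\sum_{t=1}^Tw_t\le K\sqrt T/\bar\eta$.
\end{lemma}

Bounded prices give the violation bound \cite[Theorem 1]{CGLW}, by the same telescoping argument as in that paper. The reward guarantee does not depend on this bound.

\begin{theorem}\label{thm:vio}
Let $\delta_\times<\underline d$. For every arrival order, Algorithm \ref{alg} satisfies
\[
\GoalVio\le\frac{2\sqrt{2LK}}{\bar\eta}\,\sqrt T.
\]
\end{theorem}

\subsection{Reward Performance under Uniform Random Permutation}

Now let $\Omega_t=Z_{\pi(t)}$, where $Z_1,\dots,Z_T$ are fixed sets and $\pi$ is a uniformly random permutation. As in \cite{CGLW}, the oracle guarantee holds for every order, and neither the oracle nor the choice of $v_t$ looks ahead. Thus $p_t$ is a function of $\pi(1),\dots,\pi(t-1)$. Internal randomness independent of $\pi$ can be allowed by conditioning on it.

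Fix a norm $|\cdot|$ induced by an inner product, and a constant $\gamma$, such that
\begin{equation}\label{gamma}
|z|\le\|z\|\le\gamma|z|\quad\text{for all }z\in\bR^m.
\end{equation}
A multiple of the Euclidean norm will do, with $\gamma$ depending only on $\|\cdot\|$ and $m$.

\begin{theorem}\label{thm:main}
Let $\delta_\times<\underline d$. Under uniform random permutation, Algorithm \ref{alg} satisfies
\[
\bE[\Reward]\ \ge\ \Big(1-\frac{\delta_\times}{\underline d}\Big)z_R-\delta_+T-\Big(\frac K{\bar\eta}+\bar\eta d_y^2+2\gamma d_y\sqrt{2K}\Big)\sqrt T.
\]
\end{theorem}

Since $z_R\le d_rT$, under the hypotheses of \cite{CGLW} the right-hand side is at least
\[
z_R-\delta_+T-O(\delta_\times T)-O_{\|\cdot\|,m}(\sqrt T).
\]
This is the full statement of \cite[Theorem 2]{CGLW}. The next remark and example go beyond it and are not needed for the proof.

\begin{remark}
One can take $\gamma=\sqrt L$, so the norm and the dimension enter only through the constants in the assumptions. Indeed, Alexandrov's theorem states that a convex function on $\bR^m$ has a second-order Taylor expansion at almost every point \cite[Section 6.4]{EG}. If $H$ is the Hessian of $\Phi$ at such a point, Assumption \ref{as:ref} gives $\|q\|_*^2\le q^\top Hq\le L\|q\|_*^2$ for all $q$. Passing to dual norms yields \eqref{gamma} with $|z|^2=z^\top H^{-1}z$ and $\gamma=\sqrt L$.
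\end{remark}

Adding rewards to \cite[Example 1]{CGLW} shows that the factor in front of $z_R$ is best possible.

\begin{example}
Let $m=1$, $Q=\{1\}$ and $C=\bR_-$, with the absolute value as norm. For $\rho\ge0$, let every local set be
\[
\Omega_t=\big\{(r,0,r+s):\ r\in\{0,1\},\ s\in\{0,\rho\}\big\}.
\]
Then $\underline d=1$ and $z_R=T$. At price $p\ge0$, let the oracle choose $s=\rho$, with $r=1$ if and only if $p<1$. Its error is exactly $\rho p$, so $\delta_+=0$ and $\delta_\times=\rho$. Every output has $y_t=r_t+\rho$, and $\sum_ty_t\le T+\GoalVio$. Hence any method that implements the outputs of this oracle, whatever its prices, has
\[
\Reward\le(1-\rho)z_R+\GoalVio.
\]
For $\rho<1$, sublinear violation therefore rules out any factor above $1-\delta_\times/\underline d$. For $\rho>1$, we recover the bound $\GoalVio\ge(\rho-1)T$ of \cite{CGLW}.
\end{example}

\appendix

\section{A Supporting Inequality}\label{app:drift}

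The following drift inequality compares the algorithm's decision with an arbitrary alternative.

\begin{lemma}\label{lem:drift}
If $(r,x,y)\in\conv(\Omega_t)$, $\lambda\ge0$ and $u+\lambda B\subseteq\Psi$, then
\[
r_t+w_t\ \ge\ r-\langle p_t,y-u\rangle+(\lambda-\delta_\times)\|p_t\|_*-\delta_+-\tfrac12\eta_td_y^2.
\]
\end{lemma}

\begin{proof}
Put $g:=v_t-y_t$ and $s:=\|p_{t+1}-p_t\|_*$, and recall that $\|g\|\le d_y$. Moving from $p_{t+1}$ towards $0\in C^\circ$ cannot decrease the objective of the price update, so
\[
\langle\nabla\Phi(p_t)-\nabla\Phi(p_{t+1}),p_{t+1}\rangle\ \ge\ \eta_t\langle p_{t+1},g\rangle\ \ge\ \eta_t\langle p_t,g\rangle-\eta_td_ys.
\]
Expanding the definition of $D_\Phi$, we get
\begin{align*}
D_t-D_{t+1}&=\langle\nabla\Phi(p_t)-\nabla\Phi(p_{t+1}),p_{t+1}\rangle+D_\Phi(p_{t+1},p_t)\\
&\ge\eta_t\langle p_t,g\rangle-\eta_td_ys+\tfrac12s^2
\ \ge\ \eta_t\langle p_t,g\rangle-\tfrac12\eta_t^2d_y^2.
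\end{align*}
Thus $r_t+w_t\ge(r_t-\langle p_t,y_t\rangle)+\langle p_t,v_t\rangle-\frac12\eta_td_y^2$. Bound the first term by \eqref{oracle}. The second is at least $\langle p_t,u\rangle+\lambda\|p_t\|_*$, because $v_t$ maximizes $\langle p_t,\cdot\rangle$ over $\Psi\supseteq u+\lambda B$. \qed
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:inv}}

\begin{proof}
Lemma \ref{lem:drift} at a Slater point, with $u=y=\tilde y$ and $\lambda=\underline d$, gives
\begin{equation}\label{push}
w_t\ge(\underline d-\delta_\times)\|p_t\|_*-b.
\end{equation}
Set $U_0:=D_1=0$ and suppose $U_{t-1}\le K$. Since $D_{t+1}+\eta_tw_t=D_t$ and the stepsizes decrease,
\[
U_t=\max\{D_{t+1},\ D_t+\eta_t(w_1+\dots+w_{t-1})\}\le\max\{D_{t+1},U_{t-1}\}.
\]
If $w_t\ge0$, then $D_{t+1}\le D_t\le U_{t-1}$. If $w_t<0$, then \eqref{push} gives $\|p_t\|_*<b/(\underline d-\delta_\times)$ and $-w_t\le b$, so $D_{t+1}=D_t-\eta_tw_t\le\frac L2\|p_t\|_*^2+\bar\eta b\le K$. In both cases $U_t\le K$. The two consequences follow from $D_t\ge\frac12\|p_t\|_*^2\ge0$. \qed
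\end{proof}

\subsection{Proof of Theorem \ref{thm:vio}}

\begin{proof}
Let $\theta_t:=\nabla\Phi(p_t)-\nabla\Phi(0)$. By Lemma \ref{lem:inv}, for every $q$,
\[
\langle\theta_t,q\rangle=D_t+D_\Phi(q,0)-D_\Phi(q,p_t)\le K+\tfrac L2\|q\|_*^2.
\]
Maximizing over $\|q\|_*=\sqrt{2K/L}$ gives $\|\theta_t\|\le\sqrt{2LK}$.

Every $q\in C^\circ$ is a feasible direction at $p_{t+1}$, so $\langle\eta_t(v_t-y_t)+\theta_{t+1}-\theta_t,q\rangle\ge0$. As $C^{\circ\circ}=C$, this means that $y_t-(\theta_{t+1}-\theta_t)/\eta_t\in v_t+C\subseteq\Psi$. The sum of these $T$ points lies in $T\Psi$. With $1/\eta_0:=0$, we conclude that
\begin{align*}
\GoalVio&\le\Big\|\sum_{t=1}^T\frac{\theta_{t+1}-\theta_t}{\eta_t}\Big\|\\
&=\Big\|\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)(\theta_{T+1}-\theta_t)\Big\|
\le\frac{2\sqrt{2LK}}{\eta_T},
\end{align*}
which is the stated bound. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

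\begin{proof}
Let $\rho:=\delta_\times/\underline d$. Fix an optimal solution $(r_i^*,x_i^*,y_i^*)_{i=1}^T$ of the relaxation for $Z_1,\dots,Z_T$, and a Slater point $(\tilde r_i,\tilde x_i,\tilde y_i)$ of each $Z_i$. Put
\[
(\hat r_i,\hat x_i,\hat y_i):=(1-\rho)(r_i^*,x_i^*,y_i^*)+\rho(\tilde r_i,\tilde x_i,\tilde y_i)\in\conv(Z_i),
\]
and let $u:=\frac1T\sum_i\hat y_i$ and $a_t:=\hat y_{\pi(t)}-u$. Then $\sum_i\hat r_i\ge(1-\rho)z_R$. Also, for every $z\in B$, convexity of $\Psi$ gives
\[
u+\delta_\times z=(1-\rho)\,\frac1T\sum_iy_i^*+\rho\,\frac1T\sum_i(\tilde y_i+\underline dz)\in\Psi.
\]
So Lemma \ref{lem:drift} applies to $(\hat r_{\pi(t)},\hat x_{\pi(t)},\hat y_{\pi(t)})$ with $\lambda=\delta_\times$, and the term in $\|p_t\|_*$ vanishes. Summing over $t$, and using Lemma \ref{lem:inv} and $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$, we obtain
\begin{equation}\label{path}
\Reward\ge(1-\rho)z_R-\delta_+T-\Big(\frac K{\bar\eta}+\bar\eta d_y^2\Big)\sqrt T-\sum_{t=1}^T\langle p_t,a_t\rangle.
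\end{equation}

Now fix $t$, and let $k:=T-t+1$ and $M:=(a_t+\dots+a_T)/k$. Each $a_s$ has $\bE|a_s|^2\le d_y^2$, because the mean $u$ minimizes the mean squared distance to the points $\hat y_i$, and all of them lie within $d_y$ of any fixed point of $Q$. In the expansion of $|a_1+\dots+a_T|^2=0$, all cross terms have the same expectation by symmetry, so this expectation is nonpositive. Expanding $|M|^2$ therefore gives $\bE|M|^2\le d_y^2/k$.

For $s\ge t$, swapping $\pi(t)$ and $\pi(s)$ changes neither $p_t$ nor the distribution of $\pi$. Hence $\bE\langle p_t,a_t\rangle=\bE\langle p_t,a_s\rangle$. Averaging over $s$, and using Lemma \ref{lem:inv} and \eqref{gamma},
\[
\bE\langle p_t,a_t\rangle=\bE\langle p_t,M\rangle\le\gamma\sqrt{2K}\;\bE|M|\le\frac{\gamma d_y\sqrt{2K}}{\sqrt k}.
\]
These bounds sum to at most $2\gamma d_y\sqrt{2K}\sqrt T$. Taking expectations in \eqref{path} completes the proof. \qed
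\end{proof}

\end{document}
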